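# Event Detection Planned from Marginals: A Square-Root Barrier and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm LGM for event-detecting multi-agent MDPs is a 2-approximation for a value function that uses only the distribution of the state at each single time step. We determine how much *expected reward* can be guaranteed from information of this kind. Policies map the current state and time to an action, and the benchmark is the best such policy. Over a horizon $T$, LGM can lose a factor arbitrarily close to $T$. For planners that know only the joint distribution of the state at every $r$ time steps, we show that the best possible approximation ratio lies between $\sqrt T/(2r)-1/4$ and $\sqrt T/(2r)+4$. The lower bound allows unlimited computation and uses one sensor and many independent targets. These targets are Markov for $r=1$ and carry a hidden parameter for $r\ge2$. The upper bound is achieved in expectation by a randomized algorithm for arbitrary sensor networks. For Markov targets with a known relaxation time $\tau$, the best ratio for $r=1$ over long horizons is $\sqrt\tau/2+O(\tau^{1/4})$.

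## 1 Introduction

A sensor network that watches for storms must divide its attention among targets whose motion is uncertain. Forecasts often describe each future time separately. They give the chance that a storm is over a region at noon, and again at one o'clock, but do not say whether these are nearly the same event. When only the first detection is rewarded, this omission matters. Repeated scans may find new targets, or they may find the same targets again.

Kumar and Zilberstein [2009] introduced *event-detecting multi-agent MDPs* (eMMDPs) for such tasks. They showed that their value function is submodular, and obtained a 2-approximation, LGM, from the greedy algorithm of Fisher *et al.* [1978]. Their value function multiplies the miss probabilities of the individual time steps. It therefore depends on the motion of the targets only through one-step marginals, and it can differ from the expected reward when detections at different times are correlated. Better submodular optimization, such as the method of Calinescu *et al.* [2011], improves the guarantee for this value function but leaves the difference in place.

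We ask how much expected reward *any* planner can guarantee from marginals. A planner has *order $r$* if it sees the joint distribution of the state at every $r$ time steps, and nothing else about the motion. LGM has order 1. Like LGM, every planner considered here outputs a policy that depends on the current state and time. Our main result is that the best ratio $\rho_r(T)$ of an order-$r$ planner, measured against the best such policy, satisfies

$$\frac{\sqrt T}{2r}-\frac14\;\le\;\rho_r(T)\;\le\;\frac{\sqrt T}{2r}+4\qquad(1\le r\le T).\tag{1}$$

For $r=1$ the lower bound holds within the original Markov model, where we also show that the ratio of LGM is at least $T$. Thus LGM can be improved to about $\sqrt T/2$, and no further without more information. For general target motion, a constant ratio requires $r=\Omega(\sqrt T)$. We also prove a horizon-independent version for $r=1$ and Markov targets that forget their past at a known rate.

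The closest earlier result is the approximate inclusion–exclusion theorem of Linial and Nisan [1990]. For $r\le\sqrt T$, the $r$-wise intersections of $T$ events determine the probability of their union within a factor $\Theta(T/r^2)$, and no better. Maximizing their estimate gives a planner with ratio $O(T/r^2)$. By (1), choosing a good policy costs only the square root of what it costs to evaluate one. Downie *et al.* [2022] study general submodular functions that can be evaluated only on sets of size at most $r$. They show that selecting $T$ elements must then lose a factor $T/r$. The correlation gap [Agrawal *et al.*, 2012] limits how much correlation can raise a submodular expectation, whereas the difficulty here is that it can lower one. Robust covering models [Ahmed and Papageorgiou, 2013] protect against the worst correlation and do not compete with a planner who knows the true one. Recent algorithms for submodular MDPs [Rohwedder and Zenklusen, 2026] take the transition model as input.

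Several of our tools are borrowed. Chebyshev polynomials enter as in Linial and Nisan [1990], and the matched mixtures in the lower bound follow a method used by Wu and Yang [2019]. The algorithm combines a charging inequality with no-regret learning, in the manner of smoothness arguments [Roughgarden, 2015]. The new step is a choice of weights for which the same Chebyshev polynomial gives both sides of (1).

## 2 Planning from marginals

An instance has $n$ sensors, $k$ targets, a finite set of locations and a horizon $T$.

- The state $X_t\in S$ lists the locations of the targets at time $t$. Targets move independently of one another and of the sensors. We write $P(s^t)=\Pr[X_t=s]$.
- Each sensor scans one of the locations available to it, or idles. The joint action space is $A$.
- Action $a$ detects target $i$ in state $s$ with probability $v_i(s,a)$. This equals a fixed success probability if at least $d$ sensors scan the target's location, and is 0 otherwise. Successes are independent.
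- Target $i$ pays $R_i^t$ if it is first detected at time $t$, where $R_i^1\ge\dots\ge R_i^T\ge0$.

An instance is *Markov* if each target follows a time-homogeneous Markov chain from some initial distribution. These are the eMMDPs of Kumar and Zilberstein [2009]. Unless stated otherwise, we allow arbitrary distributions over trajectories. All our lower bounds use one sensor, $d=1$ and success probability 1.

### 2.1 Policies and expected reward

A *policy* assigns an action to each state-time pair $s^t$. A *plan* assigns a distribution over actions to each pair, and is executed by drawing all entries independently. For a plan, let $y_i(t,s)$ be the mean of $v_i(s,a)$ under the distribution at $s^t$. We refer to the plan as $y$, and regard policies as special plans.

Put $c_{iD}=R_i^D-R_i^{D+1}\ge0$, with $R_i^{T+1}=0$. Given the trajectory, target $i$ is detected by the deadline $D$ with probability

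$$\Phi_{iD}=1-\prod_{t\le D}\bigl(1-y_i(t,X_t)\bigr).$$

The expected reward is therefore

$$J(y)=\sum_{i,D}c_{iD}\,\mathbb E[\Phi_{iD}].$$

Let $\mathrm{OPT}$ be the maximum of $J$ over policies. The value function of Kumar and Zilberstein moves the expectation inside the product:

$$V(y)=\sum_{i,D}c_{iD}\Bigl(1-\prod_{t\le D}(1-p_i^t)\Bigr),\qquad p_i^t=\mathbb E[y_i(t,X_t)].$$

The two agree when $X_1,\dots,X_T$ are independent. The factor-2 guarantee of LGM concerns $V$, and nothing below contradicts it.

Let $\Gamma(t,s)=\max_a\sum_iR_i^tv_i(s,a)$ be the best immediate reward, and let $\pi_{\rm my}$ be a myopic policy that attains it everywhere. Since $\max_{t\le D}y_i(t,X_t)\le\Phi_{iD}\le\sum_{t\le D}y_i(t,X_t)$,

$$\max_t\sum_sP(s^t)\Gamma(t,s)\le J(\pi_{\rm my})\le\mathrm{OPT}\le\sum_{t,s}P(s^t)\Gamma(t,s).\tag{2}$$

In particular, the myopic policy is within a factor $T$ of optimal.

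### 2.2 Planners of order $r$

An *order-$r$ planner* receives the network, the state space, the rewards and the horizon. It also receives the joint law of $(X_{t_1},\dots,X_{t_r})$ for all $t_1,\dots,t_r$. It outputs a policy $\pi$, and may use randomness and unlimited computation. Its *ratio* is the supremum of $\mathrm{OPT}/\mathbb E[J(\pi)]$ over instances with $\mathrm{OPT}>0$. The numbers of targets and locations are unrestricted. We let $\rho_r(T)$ be the infimum of the ratios of order-$r$ planners at horizon $T$.

If the targets are promised to be Markov, order 2 determines the whole law. One can then run the greedy algorithm on $J$, which is monotone and submodular in the policy entries, and obtain ratio 2 [Fisher *et al.*, 1978]. Hence an unbounded lower bound for $r\ge2$ must use targets whose locations alone are not Markov. Such a bound applies, for example, to any planner that fits a Markov chain to the pairwise statistics.

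### 2.3 The expected reward of LGM

LGM starts with an empty policy and visits the pairs $s^t$ in some order. It fills each with an action that increases $V$ the most. In the worst case, this does not improve on the myopic guarantee.

**Theorem 1.** *For every $T$ and $\delta>0$, there is a one-sensor Markov instance on which every output $\pi$ of LGM satisfies $\mathrm{OPT}\ge(T-\delta)J(\pi)$. This holds for every ordering and tie-breaking rule, and also for every policy that maximizes $V$.*

*Proof.* The sensor can scan $l_1$ or $l_2$, and a third location $l_0$ cannot be scanned. There are two groups of $m$ targets.

- A target of group 1 starts at $l_1$ with probability $\varepsilon$, and otherwise at $l_0$. It never moves, and pays $1+\eta$ at all times.
- A target of group 2 is at $l_2$ with probability $\varepsilon$ at each step independently, and otherwise at $l_0$. It pays 1.

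Given $\eta>0$, take $\varepsilon$ small enough that $\gamma=(1+\eta)(1-\varepsilon)^{T-1}>1$. Let $C_j(s)$ count the targets at $l_j$ in state $s$.

Every partial policy has $p_i^t\le\varepsilon$. The coefficient of $p_i^t$ in $V$ is the reward of $i$ times $\prod_{t'\ne t}(1-p_i^{t'})$. So, whatever the other entries are, scanning $l_1$ at $s^t$ adds at least $P(s^t)\gamma C_1(s)$ to $V$, and scanning $l_2$ adds at most $P(s^t)C_2(s)$. At pairs of positive probability, LGM and the maximizers of $V$ can thus scan $l_2$ only if $C_2(s)\ge\gamma C_1(s)$.

Both $C_1(X_t)/m$ and $C_2(X_t)/m$ converge in probability to $\varepsilon$ as $m\to\infty$. The probability that $l_2$ is ever scanned therefore tends to 0, and $J(\pi)\le(1+\eta)m\varepsilon+o(m)$. Always scanning $l_2$ earns $m(1-(1-\varepsilon)^T)$. Let $m\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. □

## 3 Chebyshev polynomials and the lower bound

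We hide one group of targets that rewards repeated scanning among many groups that do not. The groups must have identical marginals of order $r$.

Let $Q$ be the shifted Chebyshev polynomial of degree $r$ defined by

$$Q(\sin^2\varphi)=\sin^2(r\varphi).$$

Since $|\sin r\varphi|\le r|\sin\varphi|$, we have

$$0\le Q(u)\le\min(1,r^2u)\qquad(0\le u\le1).\tag{3}$$

At the nodes $u_j=\sin^2(j\pi/2r)$, $j=0,\dots,r$, the value of $Q$ is 1 for odd $j$ and 0 for even $j$.

### 3.1 Two mixtures with the same moments

**Lemma 1.** *For $0<\varepsilon<u_1$, there are a number $Z\ge1$ and finitely supported probability measures $\nu^+,\nu^-$ on $[0,1]$ with the following properties.*

1. *Their moments agree up to order $r$.*
2. *$\nu^+(\{\varepsilon\})=1/Z$ and $\nu^-(\{\varepsilon\})=0$.*
3. *Each gives mass at most $r^2\varepsilon/Z$ to the complement of $\{0,\varepsilon\}$.*

*For $r=1$, they are $\nu^+=\delta_\varepsilon$ and $\nu^-=(1-\varepsilon)\delta_0+\varepsilon\delta_1$.*

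*Proof.* Let $\ell_j=\prod_{j'\ne j}(\varepsilon-u_{j'})/(u_j-u_{j'})$. Then $0<\ell_0\le1$. For $j\ge1$, the negative factors of $\ell_j$ are exactly those with $1\le j'<j$, so its sign is $(-1)^{j-1}$. Lagrange interpolation gives, for every polynomial $f$ of degree at most $r$,

$$f(\varepsilon)+\sum_{j\ge2\text{ even}}|\ell_j|f(u_j)=\ell_0f(0)+\sum_{j\text{ odd}}\ell_jf(u_j).\tag{4}$$

Each side integrates $f$ against a positive measure. Taking $f=1$ shows that the two measures have the same mass $Z\ge1$. Dividing by $Z$ defines $\nu^+$ from the left side and $\nu^-$ from the right. Properties 1 and 2 follow.

Taking $f=Q$ in (4) gives $\sum_{j\text{ odd}}\ell_j=Q(\varepsilon)\le r^2\varepsilon$. Taking $f=1$ then gives

$$\sum_{j\ge2\text{ even}}|\ell_j|=\ell_0-1+Q(\varepsilon)\le r^2\varepsilon.$$

This proves property 3. For $r=1$ the nodes are 0 and 1, with $\ell_0=1-\varepsilon$ and $\ell_1=\varepsilon$. □

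### 3.2 Hardness of planning from marginals

**Theorem 2.** *Every order-$r$ planner has ratio at least $\sqrt T/(2r)-1/4$, even on instances with one sensor and unit rewards. For $r=1$ this holds on Markov instances.*

*Proof.* The sensor can scan any one of $l_1,\dots,l_M$, and $l_0$ cannot be scanned. There are $M$ groups of $m$ targets.

For each $g\in\{1,\dots,M\}$ we define an instance $I_g$. Every target independently draws a hidden parameter $u$. It draws from $\nu^+$ if it belongs to group $g$, and from $\nu^-$ otherwise. Given $u$, a target of group $j$ is at $l_j$ with probability $u$ at each step independently, and is otherwise at $l_0$. For $r=1$, the targets of group $g$ are redrawn at every step and the others never move, so $I_g$ is Markov.

The probability that a target shows a prescribed pattern of locations at $r$ times is the mean of a polynomial in $u$ of degree at most $r$. By Lemma 1 and the independence of the targets, all the instances $I_g$ have the same marginals of order $r$. The planner's output thus has the same distribution on all of them.

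Fix a policy $\pi$ and put $\mu=m\varepsilon/Z$. Targets with $u=0$ are never detected. The expected number of targets with $u\notin\{0,\varepsilon\}$ is at most $Mr^2\mu$, and we credit all of them to $\pi$.

The remaining targets have $u=\varepsilon$ and belong to group $g$. The number $Y_t$ of them that are at $l_g$ at time $t$ is binomial with mean $\mu$, so $\mathbb E|Y_t-\mu|\le\sqrt\mu$. The expected number of them detected at time $t$ is at most

$$\mathbb E\bigl[Y_t\,\mathbf 1\{\pi\text{ scans }l_g\text{ at time }t\}\bigr]\le\mu\Pr[\pi\text{ scans }l_g\text{ at time }t]+\sqrt\mu.$$

The action at time $t$ depends only on $X_t$, whose law is the same in every $I_g$. The probabilities on the right therefore sum over $g$ to at most 1. Writing $J_g$ for the expected reward in $I_g$, we obtain

$$\frac1M\sum_gJ_g(\pi)\le\mu\Bigl(Mr^2+\frac TM+\frac T{\sqrt\mu}\Bigr).\tag{5}$$

Average (5) over the planner's output. For some $g$, its expected reward on $I_g$ is at most the right side.

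On $I_g$, always scanning $l_g$ earns at least $\mu(1-(1-\varepsilon)^T)/\varepsilon$. Let $m\to\infty$ and then $\varepsilon\to0$. With $b=\sqrt T/(2r)$, the ratio of the planner is at least

$$\frac{T}{Mr^2+T/M}=b-\frac{b\,(M-2b)^2}{M^2+4b^2}.\tag{6}$$

Choose $M=\lceil2b\rceil$. Then $(M-2b)^2\le1$ and $M^2+4b^2\ge4bM\ge4b$, so (6) is at least $b-1/4$. □

## 4 A matching algorithm

The algorithm gives each target a weight at each pair $s^t$, and this weight can be reduced in two ways. The first reduction spreads attention over the targets present in a state. The second uses the marginals to discount targets that are scanned heavily at other times.

### 4.1 Damped weights

Fix $\beta\ge1$ and define

$$w(y)=\max(0,1-\beta y),\qquad h(y)=y\,w(y).$$

For $y\in[0,1]$ we have $0\le h(y)\le\min(y,1/(4\beta))$. Given a plan $y$, a target $i$ and a deadline $D$, define the random variables

$$H_{iD}=\sum_{t\le D}h\bigl(y_i(t,X_t)\bigr),\qquad y^{\max}_{iD}=\max_{t\le D}y_i(t,X_t).$$

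We drop the subscripts when $i$ and $D$ are fixed. On every trajectory,

$$H\le\frac{T}{4\beta},\qquad\Phi\ge y^{\max},\qquad\Phi\ge1-e^{-H}\ge\frac H{1+H}.\tag{7}$$

A *damping rule* assigns to each plan and each pair $(i,D)$ a function $F_{iD}$ of the trajectory, with values in $[0,1]$. It defines the weights

$$W_i(t,s)=w\bigl(y_i(t,s)\bigr)\sum_{D\ge t}c_{iD}\,\mathbb E[F_{iD}\mid X_t=s].\tag{8}$$

We set $W_i(t,s)=0$ if $P(s^t)=0$. Note that $0\le W_i(t,s)\le R_i^t$. The rule also defines the *charge*

$$\Psi=1-F+F\min(1,\beta y^{\max})+HF.$$

The next lemma bounds the reward of any competitor by the total charge, plus the competitor's advantage under the weights.

**Lemma 2.** *For all plans $x$ and $y$, with $W$ and $\Psi$ computed from $y$,*

$$J(x)\le\sum_{i,D}c_{iD}\,\mathbb E[\Psi_{iD}]+\sum_{t,s}P(s^t)\,\bigl\langle x(t,s)-y(t,s),\,W(t,s)\bigr\rangle.$$

*Proof.* For all $x_t,\omega_t\in[0,1]$,

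$$1-\prod_{t\le D}(1-x_t)\le\max_{t\le D}(1-\omega_t)+\sum_{t\le D}x_t\omega_t.\tag{9}$$

Both sides are affine in each $x_t$, so it suffices to check $x_t\in\{0,1\}$. If all the $x_t$ vanish, the left side is 0. If some $x_t=1$, the right side is at least $(1-\omega_t)+\omega_t=1$.

Fix $i$, $D$ and a trajectory. Apply (9) with $x_t=x_i(t,X_t)$, $y_t=y_i(t,X_t)$ and $\omega_t=w(y_t)F$. We have

$$\max_t(1-\omega_t)=1-F+F\min(1,\beta y^{\max}),\qquad\sum_ty_t\omega_t=HF.$$

So the right side of (9) equals $\Psi+\sum_{t\le D}(x_t-y_t)w(y_t)F$. The factor $(x_t-y_t)w(y_t)$ is a function of $X_t$. Take expectations, conditioning the $t$-th term on $X_t$, and sum with coefficients $c_{iD}$. □

### 4.2 A multiplicative weights algorithm

The weights depend on the plan, so we look for a plan that is nearly a best response to its own weights. It is enough to achieve this on average over a sequence of plans. Algorithm 1 does so by running Hedge [Freund and Schapire, 1997] at every pair $s^t$.

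**Algorithm 1: Damped Multiplicative Weights (DMW)**

```
η ← sqrt(8 ln|A| / N)
Ω(t,s) ← the zero vector in R^k, for every s^t
for j = 1, …, N do
    y^j ← the plan that takes action a at s^t with probability
          proportional to exp(η ⟨v(s,a), Ω(t,s)⟩)
    W^j ← the weights (8) of y^j
    for every s^t with Γ(t,s) > 0 do
        Ω(t,s) ← Ω(t,s) + W^j(t,s) / Γ(t,s)
choose j uniformly from {1, …, N}
return a policy drawn from y^j
```

We use the following standard bound [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Take any sequence of $N$ gain vectors in $[0,1]^A$. With this value of $\eta$, the total expected gain of Hedge is at least that of the best fixed action minus $\sqrt{(N/2)\ln|A|}$.

**Lemma 3.** *Suppose that $\mathbb E[\Psi_{iD}]\le\alpha\,\mathbb E[\Phi_{iD}]$ for all plans and all $i,D$. If $0<\delta<1$ and $N\ge T^2\ln|A|/(2\delta^2)$, then the output $\pi$ of DMW satisfies $\mathbb E[J(\pi)]\ge(1-\delta)\mathrm{OPT}/\alpha$.*

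*Proof.* Let $x$ be an optimal policy. At a pair with $\Gamma(t,s)>0$, the gains $\langle v(s,a),W^j(t,s)\rangle/\Gamma(t,s)$ lie in $[0,1]$, because $0\le W_i^j(t,s)\le R_i^t$. Hence

$$\frac1N\sum_j\bigl\langle x(t,s)-y^j(t,s),\,W^j(t,s)\bigr\rangle\le\Gamma(t,s)\sqrt{\frac{\ln|A|}{2N}}\le\frac{\delta}{T}\,\Gamma(t,s).$$

If $\Gamma(t,s)=0$, the left side vanishes and the inequality still holds. By (2), $\sum_{t,s}P(s^t)\Gamma(t,s)\le T\cdot\mathrm{OPT}$. Averaging Lemma 2 over $j$ now gives

$$\mathrm{OPT}\le\frac\alpha N\sum_jJ(y^j)+\delta\,\mathrm{OPT}=\alpha\,\mathbb E[J(\pi)]+\delta\,\mathrm{OPT}.\qquad\square$$

### 4.3 Choosing the damping

An order-$r$ planner can evaluate (8) whenever $F$ is a polynomial of degree $r-1$ in $H$. Each monomial then involves at most $r-1$ time steps, and the conditioning adds one more. We need a polynomial that starts at 1 and keeps $HF$ small. The polynomial $Q$ from the lower bound supplies one.

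**Theorem 3.** *For every $0<\delta<1$, there is a damping rule for which DMW is an order-$r$ planner with ratio at most*

$$\frac{\max\{1,\sqrt T/(2r)\}+3}{1-\delta}.$$

*Proof.* Let $\beta=\max\{1,\sqrt T/(2r)\}$. By (7), $H\le T/(4\beta)\le r^2\beta$. Set $F=f(H)$, where

$$f(z)=\frac{\beta}{z}\,Q\!\left(\frac z{r^2\beta}\right).$$

Since $Q(0)=0$, this is a polynomial of degree $r-1$, so DMW has order $r$. We claim that on $[0,r^2\beta]$,

$$0\le f(z)\le1,\qquad zf(z)\le\beta,\qquad1-f(z)\le\frac z{3\beta}.\tag{10}$$

The first two bounds follow from (3). For the third, write $z=r^2\beta\sin^2\varphi$. Then $f$ is the normalized Fejér kernel:

$$f(z)=\frac{\sin^2r\varphi}{r^2\sin^2\varphi}=\frac1{r^2}\sum_{|j|<r}(r-|j|)\cos2j\varphi.$$

Now use $1-\cos2j\varphi\le2j^2\sin^2\varphi$ and $\sum_{|j|<r}(r-|j|)j^2=r^2(r^2-1)/6$. They give

$$1-f(z)\le\frac{(r^2-1)\sin^2\varphi}{3}\le\frac z{3\beta}.$$

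We next show that $\Psi\le(\beta+3)\Phi$ on every trajectory.

*Case $H\ge1$.* By (7), $1\le(1+1/H)\Phi\le2\Phi$. So

$$1-F+F\min(1,\beta y^{\max})\le1\le2\Phi.$$

By (10),

$$HF\le\min(H,\beta)\le\min(H,\beta)(1+1/H)\Phi\le(\beta+1)\Phi.$$

Adding the two bounds gives $\Psi\le(\beta+3)\Phi$.

*Case $H<1$.* By (7), $H\le2\Phi$. Hence (10) gives

$$\Psi\le H/3+\beta\Phi+H\le(\beta+8/3)\Phi.$$

Lemma 3 applies with $\alpha=\beta+3$. □

Theorems 2 and 3, with $\delta\to0$, prove (1).

For $r=1$ we have $F=1$, and the weights can be taken to be $R_i^tw(y_i(t,s))$ at every pair. The algorithm then never consults $P$. In the worst case, knowing all the one-step marginals therefore improves the ratio by at most an additive constant.

#### Complexity

We count operations on real numbers at unit cost. The number of rounds is $O(T^2\ln|A|/\delta^2)$, and $\ln|A|$ is the sum of the logarithms of the sizes of the individual action sets. Expanding $f(H)$ evaluates (8) in time polynomial in $k$ and $(T|S|)^r$.

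The action distribution at $s^t$ is a product of one factor per target. Each factor involves only the sensors that can scan that target's location. This is the constraint network used by LGM. Bucket elimination [Dechter, 1999] on this network computes $\Gamma(t,s)$ and $y^j(t,s)$, and draws the final action. For fixed $r$, DMW therefore runs in time polynomial in $n$, $k$, $|S|$, $T$ and $1/\delta$, times a factor exponential in the induced width.

## 5 Markov targets with bounded persistence

The Markov examples above contain targets that never move. We now show that for $r=1$ the square-root law persists when every target forgets its past, with the relaxation time in place of the horizon.

Let $0\le\lambda<1$, and let $X_t^i$ be the location of target $i$. A Markov instance is *$\lambda$-mixing* if, for all $i$, $t$ and functions $f$,

$$\operatorname{Var}\bigl(\mathbb E[f(X^i_{t+1})\mid X^i_t]\bigr)\le\lambda^2\operatorname{Var}f(X^i_{t+1}).$$

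Its *relaxation time* is $\tau=1/(1-\lambda)$. Stationarity is not assumed.

We need a hitting bound of the type known for walks on expanders [Alon *et al.*, 1995]. Its proof uses the operator method of León and Perron [2004] and Fan *et al.* [2021].

**Lemma 4.** *In a $\lambda$-mixing instance, let $f_t:S\to[0,\theta]$ with $0<\theta\le1$. Then*

$$\mathbb E\prod_{t\le D}\bigl(1-f_t(X_t)\bigr)\le\exp\Bigl(-\frac{\sum_{t\le D}\mathbb E f_t(X_t)}{1+\tau\theta}\Bigr).$$

*Proof.* Let $L_t$ be the space of functions of $X_t$ with the $L^2$ norm, and let $K_t:L_{t+1}\to L_t$ be conditional expectation. It fixes constants and preserves means. It is the tensor product of the operators of the individual targets. Splitting each factor into its constant and mean-zero parts shows that $K_t$ has norm at most $\lambda$ on mean-zero functions.

Let $B_t$ fix constants and multiply mean-zero functions by $\sqrt\lambda$. Then $K_t=B_tU_tB_{t+1}$ for some $U_t$ of norm at most 1. Let $\Delta_t$ be multiplication by $1-f_t$. By the Markov property, the expectation in the lemma equals

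$$\bigl\langle\mathbf 1,(B_1\Delta_1B_1)U_1(B_2\Delta_2B_2)\cdots U_{D-1}(B_D\Delta_DB_D)\mathbf 1\bigr\rangle\le\prod_{t\le D}\|B_t\Delta_tB_t\|.$$

Fix $t$ and drop the index. Put

$$\gamma=1-\lambda,\qquad q=\frac{\mathbb Ef}\theta,\qquad\xi=\frac{\mathbb Ef}{1+\tau\theta}=\frac{q\gamma\theta}{\gamma+\theta}.$$

It suffices to show that $\|B\Delta B\|\le1-\xi$. This is clear if $q=0$, so assume $q>0$.

The operator $B\Delta B$ is positive semidefinite. Write a unit vector as $x+z$, with $x$ constant and $\mathbb Ez=0$, and put $\zeta=\sqrt\lambda\,z$. The quadratic form at this vector is

$$1-\gamma\|z\|^2-\mathbb E[f\,(x+\zeta)^2].$$

Since $x^2+\|z\|^2=1$, we must prove

$$(\gamma-\xi)\|z\|^2+\mathbb E[f\,(x+\zeta)^2]\ge\xi x^2.\tag{11}$$

Let $\chi=f/\theta\in[0,1]$ and $e=\mathbb E[\chi\zeta]/q$. By Cauchy–Schwarz, $\mathbb E[f\,(x+\zeta)^2]\ge\theta q(x+e)^2$. Also,

$$(qe)^2=\operatorname{Cov}(\chi,\zeta)^2\le q(1-q)\|z\|^2.$$

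As $\xi\le\gamma q$, it follows that $(\gamma-\xi)\|z\|^2\ge\gamma(1-q)\|z\|^2\ge\gamma qe^2$. The left side of (11) is thus at least

$$q\bigl(\gamma e^2+\theta(x+e)^2\bigr)\ge\frac{q\gamma\theta}{\gamma+\theta}\,x^2=\xi x^2.\qquad\square$$

**Theorem 4.** *Let $\tau_T=T/(1+(T-1)/\tau)$ and $\beta=\max\{1,\sqrt\tau/2\}$. On $\lambda$-mixing instances of horizon $T$:*

1. *LGM has ratio at least $\tau_T$.*
2. *Every order-1 planner, even if told $\lambda$, has ratio at least $\sqrt{\tau_T}/2-1/4$.*
3. *For every $0<\delta<1$, some order-1 planner that is told $\lambda$ has ratio at most $(\beta+2\sqrt\beta+3)/(1-\delta)$.*

Since $\tau_T\to\tau$, the best order-1 ratio over long horizons is $\sqrt\tau/2+O(\tau^{1/4})$.

*Proof.* For parts 1 and 2, modify the targets that never move in Theorem 1 and in the case $r=1$ of Theorem 2. At each step, such a target now stays put with probability $\lambda$, and otherwise redraws its location from its initial distribution. The instances become $\lambda$-mixing, and their one-step marginals are unchanged.

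A modified target makes $1+(T-1)/\tau$ draws in expectation. So it is ever at a scannable location with probability at most $\varepsilon T/\tau_T$. In Theorem 1, the bound on $J(\pi)$ becomes $(1+\eta)m\varepsilon T/\tau_T+o(m)$, which proves part 1. In (5) and (6), $r^2$ is replaced by $T/\tau_T$. Then $b=\sqrt{\tau_T}/2$, which proves part 2.

For part 3, put $\kappa=\beta^{-1/2}$ and $\Lambda=\beta+\sqrt\beta$. Run DMW with the deterministic damping

$$F=\exp(-\mathbb E[H]/\Lambda),$$

which requires only one-step marginals. Fix $i$ and $D$, and define

$$\Phi'=1-\prod_{t\le D}\bigl(1-\kappa h(y_i(t,X_t))\bigr).$$

On every trajectory, $\Phi'\le\min(\Phi,\kappa H)$.

Apply Lemma 4 with $\theta=\kappa/(4\beta)$. Since $\tau\le4\beta^2$, we have $1+\tau\theta\le1+\sqrt\beta=\kappa\Lambda$. The lemma therefore gives $1-F\le\mathbb E[\Phi']$. Because $xe^{-x}\le1-e^{-x}$, we also have

$$\mathbb E[H]\,F\le\Lambda(1-F)\le\Lambda\,\mathbb E[\Phi'].$$

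Consequently,

$$\mathbb E[\Psi]\le\mathbb E[\Phi]+\mathbb E\bigl[\min(1,\beta y^{\max})+\Lambda\Phi'\bigr].$$

If $H\ge1$, then $1\le2\Phi$, and the last bracket is at most $(2+\Lambda)\Phi$. If $H<1$, then $H\le2\Phi$, and the bracket is at most $\beta\Phi+\kappa\Lambda H\le(\beta+2\sqrt\beta+2)\Phi$. The second bound is the larger, so Lemma 3 applies with $\alpha=\beta+2\sqrt\beta+3$. □

## 6 Conclusion

We have determined, up to an additive constant, how well state-and-time policies for event detection can be planned from marginals of order $r$. The best ratio is about $\sqrt T/(2r)$, the square root of the corresponding gap for approximate inclusion–exclusion up to a constant factor. In the original Markov model, the factor 2 of LGM cannot be transferred to the expected reward by any method that keeps only one-step marginals. The worst-case loss of at least $T$ can be reduced to about $\sqrt T/2$. Under a known mixing bound, the corresponding long-horizon figures are $\tau$ and about $\sqrt\tau/2$.

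The lower bounds use many targets and apply to policies without memory. A controller that remembers past states could learn which group is the productive one. We leave open the dependence of the ratio on the number of targets, and the best ratio for deterministic planners.

## References

[Agrawal *et al.*, 2012] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60(1):150–162, 2012.

[Ahmed and Papageorgiou, 2013] S. Ahmed and D. J. Papageorgiou. Probabilistic set covering with correlations. *Operations Research*, 61(2), 2013.

[Alon *et al.*, 1995] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Computational Complexity*, 5:60–75, 1995.

[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

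[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Dechter, 1999] R. Dechter. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113(1-2):41–85, 1999.

[Downie *et al.*, 2022] A. Downie, B. Gharesifard, and S. L. Smith. Submodular maximization with limited function access. arXiv:2201.00724, 2022.

[Fan *et al.*, 2021] J. Fan, B. Jiang, and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 22, 2021.

[Fisher *et al.*, 1978] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87, 1978.

[Freund and Schapire, 1997] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

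[Kumar and Zilberstein, 2009] A. Kumar and S. Zilberstein. Event-detecting multi-agent MDPs: Complexity and constant-factor approximation. In *IJCAI*, 2009.

[León and Perron, 2004] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 14(2):958–970, 2004.

[Linial and Nisan, 1990] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365, 1990.

[Rohwedder and Zenklusen, 2026] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[Roughgarden, 2015] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

[Wu and Yang, 2019] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019.
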